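# Local Averaging Estimation of the Local Variance Function under Exact Moment Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Universal $L_2$-consistency of plug-in estimates of the local variance $\mathrm{Var}\{Y|X=x\}$ has been studied under the condition $\mathbf E\{Y^4\}<\infty$. We show that this moment is not needed. If the summands are clipped at a level determined by the local sample size and the positive part is taken, then partitioning, kernel and (in the absence of ties) nearest neighbor estimates converge in $L_p$, $p\ge1$, almost surely and in the mean, whenever $\mathbf E\{Y^2|X\}$ has a finite $p$-th moment. The sample is not split, and the smoothing parameters satisfy only the usual conditions for weak consistency. On classes defined by a monotone moment condition, or by an envelope with an atomless design, no estimate at all is consistent under a weaker assumption. For unclipped kernel and nearest neighbor estimates with about $n^a$ observations per window, $p>1$, and a design density bounded away from zero and infinity on a cube, we determine the additional moment that is necessary and sufficient for strong consistency. For $p=2$ its order is $4/(1+a)$. Measurement errors in the dependent variable are also treated.

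*Key words:* local variance function, local averaging, partitioning, kernel, nearest neighbor estimates, heavy tails, strong universal consistency, necessary moment conditions, measurement error.

## 1 Introduction

Consider an independent and identically distributed sequence $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ in $\mathbb R^d\times\mathbb R$, and write $\mu$ for the distribution of $X$. Except in Section 3 we assume $\mathbf E\{Y^2\}<\infty$. With
$$m(x):=\mathbf E\{Y|X=x\},\qquad s(x):=\mathbf E\{Y^2|X=x\},$$
the local variance
$$\sigma^2(x):=s(x)-m^2(x)$$
is the mean squared error of the best prediction of $Y$ at $x$. For $1\le p<\infty$ an estimate $\tau_n$ of $\sigma^2$ is judged by
$$\|\tau_n-\sigma^2\|_p^p=\int|\tau_n(x)-\sigma^2(x)|^p\mu(dx).\tag{1}$$
It is weakly consistent in $L_p$ if the expectation of (1) tends to zero, and strongly consistent if (1) tends to zero almost surely (a.s.).

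The plug-in method applies local averaging twice to the same sample. With inner weights $W^{(2)}_{n,j}$ and outer weights $W^{(1)}_{n,i}$ it forms
$$m_n(x):=\sum_{j=1}^nW^{(2)}_{n,j}(x)Y_j,\qquad Z_{n,i}:=Y_i^2-m_n^2(X_i),\qquad \sigma_n^2(x):=\sum_{i=1}^nW^{(1)}_{n,i}(x)Z_{n,i}.\tag{2}$$

Our starting point is Theorem 2.1 of Ferrario [7], which builds on Kohler [13]. It states that $\sigma_n^2$ is weakly consistent in $L_2$ if $\mathbf E\{Y^4\}<\infty$ and the outer weights are of partitioning or kernel type. Ferrario and Walk [8] obtain strong $L_1$-consistency of a related partitioning estimate for bounded $Y$. Matabuena et al. [14] treat nearest neighbor estimates with sample splitting, and Dombry et al. [6] extend the theorem of Stone [18] to conditional distributions in Wasserstein distance. Both papers impose moment conditions on $Y$ itself. Rates for variance estimation under smoothness assumptions are given by Wang et al. [19], Shen et al. [17] and Aronow and Lopatto [2]. For strong consistency of regression estimates see Györfi [9], Devroye et al. [4], Györfi et al. [10] and Hansmann et al. [12]. Applied to the response $Y^2$ and the $L_2$-error, these regression results again require $\mathbf E\{Y^4\}<\infty$. So do the conditional moment criteria of Györfi et al. [11].

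We show that the decisive condition is
$$\int s(x)^p\mu(dx)<\infty,\tag{3}$$
that is, $\sigma^2\in L_p(\mu)$ and $m\in L_{2p}(\mu)$. By Jensen's inequality (3) follows from $\mathbf E|Y|^{2p}<\infty$, but it involves no conditional moment of order greater than two. In the model $Y=m(X)+\sigma(X)\varepsilon$ with $m,\sigma\in L_{2p}(\mu)$, it admits every independent noise $\varepsilon$ with mean zero and variance one.

In Section 2 a clipped version of (2) is shown to be weakly and strongly consistent in $L_p$ under (3). We also extend the theorem of [7] for (2) itself to all $p\ge1$ and to nearest neighbor outer weights.

In Section 3 we prove that (3) cannot be relaxed by any method of estimation, on envelope classes with atomless design and on monotone moment classes.

In Section 4 we find the exact moment condition for strong consistency of (2) without clipping, for a regular design and windows with polynomially many observations.

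In Section 5 we admit measurement errors and other first stage estimates.

## 2 Local Variance Estimation

Let $S_{x,r}$ be the closed ball with center $x$ and radius $r$, and put $0/0:=0$. Weights $W_{n,i}$ are called *admissible* if they are of one of the following three types. The first two have the form
$$W_{n,i}(x)=\frac{K_n(x,X_i)}{N_n(x)},\qquad N_n(x):=\sum_{l=1}^nK_n(x,X_l).\tag{4}$$

*Partitioning weights.* Here $K_n(x,z)=1_{A_n(x)}(z)$, where $A_n(x)$ is the cell containing $x$ of a countable Borel partition $\{A_{n,j}\}$. For every ball $S$ we require
$$\max_{j:A_{n,j}\cap S\ne\emptyset}\mathrm{diam}(A_{n,j})\to0,\qquad \frac{|\{j:A_{n,j}\cap S\neq\emptyset\}|}{n}\to0.\tag{5}$$

*Kernel weights.* Here $K_n(x,z)=K((x-z)/h_n)$ with measurable $K$. For some $b,r_0,R_0>0$ we require
$$b1_{S_{0,r_0}}\le K\le1_{S_{0,R_0}},\qquad 0<h_n\to0,\qquad nh_n^d\to\infty.\tag{6}$$

*Nearest neighbor weights.* Each of the $k_n$ sample points nearest to $x$ has weight $1/k_n$, and $N_n(x):=k_n$. For $x=X_i$ the point $X_i$ is one of these neighbors. We require
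$$k_n\to\infty,\qquad k_n/n\to0,\qquad \mathbf P\{\|X-X_1\|=\|X-X_2\|\}=0.\tag{7}$$
The last condition, absence of ties, is assumed only if such weights are used.

Choose a measurable function $\ell:[0,\infty)\to[0,\infty)$ and a constant $L>0$ with
$$\lim_{t\to\infty}\ell(t)=\infty,\qquad \ell(t)\le\frac{Lt}{\log(e+t)},\tag{8}$$
for instance $\ell(t)=t/\log(e+t)$. With $N_n$ belonging to the outer weights, the clipped estimate is
$$\hat\sigma_n^2(x):=\Big(\sum_{i=1}^nW^{(1)}_{n,i}(x)\min\{Z_{n,i},\ell(N_n(x))\}\Big)^+.\tag{9}$$
It does not depend on $p$.

**Theorem 2.1** *Let $p\ge1$, and let the inner and outer weights be admissible, in any of the nine combinations of types.*

*(a) If (3) and (8) hold, then*
$$\int|\hat\sigma_n^2-\sigma^2|^pd\mu\to0\quad a.s.\qquad\text{and}\qquad \mathbf E\int|\hat\sigma_n^2-\sigma^2|^pd\mu\to0.$$

*(b) If $\mathbf E|Y|^{2p}<\infty$, then the unclipped estimate satisfies*
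$$\mathbf E\int|\sigma_n^2-\sigma^2|^pd\mu\to0.$$

The proof, given after Lemmas 2.2–2.7, separates convergence in measure from control of the tails. Throughout, $n$ is sufficiently large and $\mu$-null sets of points $x$ are ignored. We use four known results.

First, if $V$ is a bounded measurable function of $(X,Y)$, with sample values $V_i$, then admissible weights satisfy
$$\int\Big|\sum_{i=1}^nW_{n,i}(x)V_i-\mathbf E\{V|X=x\}\Big|\mu(dx)\to0\quad a.s.\tag{10}$$
See [10], Theorem 23.1, for partitions, [5] for kernels, and [4], Theorem 1, for nearest neighbors.

Second, a sum $T$ of independent variables with values in $[0,\delta]$ obeys the Chernoff bounds
$$\mathbf P\{T>2\mathbf ET+t\}\le e^{-t/\delta}\quad(t\ge0),\qquad \mathbf P\{T<\mathbf ET/2\}\le e^{-\mathbf ET/(8\delta)}.\tag{11}$$

Third, suppose that a bounded statistic $F_n$ changes a.s. by at most $d_n$ when any one observation is replaced by an independent copy. The bounded difference method [15] gives
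$$\mathbf P\{|F_n-\mathbf EF_n|>\epsilon\}\le2\exp\big(-\epsilon^2/(2nd_n^2)\big).$$
In particular, $F_n-\mathbf EF_n\to0$ a.s. if $d_n=O(n^{-5/8})$.

Fourth, there is a constant $\gamma_d$ such that
$$\mu\{x:\mu(S_{x,\|x-z\|})\le u\}\le\gamma_du\qquad(z\in\mathbb R^d,\ u>0).\tag{12}$$
Moreover, in the absence of ties a given sample point is a.s. among the $k$ nearest neighbors of at most $\gamma_dk$ other sample points ([10], Lemma 6.2 and Corollary 6.1).

To treat the three types together, we attach to nearest neighbor weights the function
$$K_n(x,z):=1_{\{\mu(S_{x,\|x-z\|})\le2k_n/n\}}.$$
The comparison with balls of prescribed measure follows [4]. For all three types put
$$\nu_n(x):=n\int K_n(x,z)\mu(dz),\qquad B_n:=\Big\{x:\sum_{i=1}^nK_n(x,X_i)<\frac{\nu_n(x)}2\Big\},\qquad G_n:=\mathbb R^d\setminus B_n.$$
Then $0<\nu_n\le n$ almost everywhere. In the absence of ties, $\mu(S_{x,\|x-X\|})$ is uniformly distributed on $[0,1]$ for $\mu$-almost every $x$. Thus $\nu_n=2k_n$ in the nearest neighbor case. When both stages occur in a statement, $K_n,N_n,\nu_n,B_n,G_n$ refer to the outer weights.

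**Lemma 2.2** *For admissible weights, $\mu\{\nu_n\le t\}\to0$ for every $t$, and there is a constant $c$ such that*
$$\int\frac{1_{\{K_n(x,z)>0\}}}{\nu_n(x)}\mu(dx)\le\frac cn\quad\text{for all }z,\tag{13}$$
$$\sum_{i=1}^nW_{n,j}(X_i)\le c\quad a.s.\ \text{for all }j.\tag{14}$$
*On $B_n$ one has $N_n\le\nu_n/2$. On $G_n$ one has $N_n\ge\nu_n/2$ and $W_{n,i}(x)\le K_n(x,X_i)/N_n(x)$. Consequently, for $p\ge1$ and arbitrary, possibly random, numbers $u_i$,*
$$\int_{G_n}\Big|\sum_{i=1}^nW_{n,i}(x)u_i\Big|^p\mu(dx)\le\frac{2c}n\sum_{i=1}^n|u_i|^p.\tag{15}$$

**Proof** For partitions, (13) and (14) hold with $c=1$. A cell on which $\nu_n\le t$ has measure at most $t/n$. By (5), $\mu(S\cap\{\nu_n\le t\})\to0$ for every ball $S$, which gives the first assertion.

For kernels we use the standard covering argument. If $x$ lies in a set $D$ of diameter at most $r_0h_n$, then
$$\nu_n(x)\ge bn\mu(D),\qquad N_n(x)\ge b\,|\{l:X_l\in D\}|.$$
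A ball of radius $R_0h_n$ is covered by a bounded number of such sets, which yields (13) and (14). A fixed ball $S$ is covered by $O(h_n^{-d})$ such sets, so $\mu(S\cap\{\nu_n\le t\})=O(t/(nh_n^d))\to0$.

For nearest neighbors, $\nu_n=2k_n\to\infty$, and (13), (14) follow from (12) and the statement after it. If $x\in G_n$, at least $k_n$ sample points satisfy $K_n(x,X_i)=1$. Since $K_n(x,z)$ is nonincreasing in $\|x-z\|$, the $k_n$ nearest points do so. Hence $W_{n,i}(x)\le K_n(x,X_i)/N_n(x)$.

The bounds on $N_n$ hold by definition. Finally, (15) follows from Jensen's inequality, the bound $W_{n,i}(x)\le2K_n(x,X_i)/\nu_n(x)$ on $G_n$, and (13). ■

**Lemma 2.3** *Let the weights be admissible.*

*(a) Let $U_n(x)\in[0,n^{1/8}]$ be a measurable function of $x$ and of a sum $\sum_iK_n(x,X_i)\psi_n(x,Y_i)$ with deterministic $\psi_n$. Then*
$$\int_{\{\nu_n\le n^{1/4}\}}(U_n-\mathbf EU_n)\,d\mu\to0\quad a.s.$$

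*(b) For every $p\ge1$, $\int_{B_n}(1+\nu_n)^pd\mu\to0$ a.s. and in the mean.*

**Proof** (a) Replacing $(X_j,Y_j)$ by $(X_j',Y_j')$ affects $U_n(x)$ only if $K_n(x,X_j)>0$ or $K_n(x,X_j')>0$. By (13), the set of such $x$ with $\nu_n(x)\le n^{1/4}$ has measure at most $2cn^{-3/4}$. So the bounded difference method applies with $d_n=2cn^{-5/8}$.

(b) By (11) the expectation is at most $\int(1+\nu_n)^pe^{-\nu_n/8}d\mu$. This tends to zero, because the integrand is bounded and $\nu_n\to\infty$ in measure. The part of the integral over $\{\nu_n>\log^2n\}$ has expectation at most $(1+n)^pe^{-(\log^2n)/8}$, which is summable. For the remaining part apply (a) to $U_n=(1+\nu_n)^p1_{B_n}1_{\{\nu_n\le\log^2n\}}$. ■

The next lemma is an almost sure version of the first part of [7], Lemma 2.3.

**Lemma 2.4** *For admissible inner weights, a.s.*
$$\frac1n\sum_{i=1}^n|m_n(X_i)-m(X_i)|^2\to0\qquad\text{and}\qquad\frac1n\sum_{i=1}^n|m_n^2(X_i)-m^2(X_i)|\to0.$$

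**Proof** In this proof all notation refers to the inner weights. First let $|Y|\le M$. It suffices to show that
$$F_n:=\frac1n\sum_{i=1}^n|m_n(X_i)-m(X_i)|\to0\quad a.s.$$

Deleting the $j$-th observation, while keeping the partition, bandwidth or number of neighbors, changes $m_n(X_i)$, $i\ne j$, by at most $2MW_{n,j}(X_i)$. Indeed, for weights (4), $m_n(X_i)$ is a convex combination of $Y_j$, with coefficient $W_{n,j}(X_i)$, and the estimate after deletion. For nearest neighbors, either nothing changes or $Y_j$ is exchanged for another response. By (14), replacing one observation therefore changes $F_n$ a.s. by at most $(2M+4Mc)/n$. Thus $F_n-\mathbf EF_n\to0$ a.s.

Let $\tilde m_n$ be the estimate built from the observations $2,\dots,n$, with $k_n-1$ neighbors in the nearest neighbor case. Then
$$m_n(X_1)=W_{n,1}(X_1)Y_1+(1-W_{n,1}(X_1))\tilde m_n(X_1),$$
and by symmetry
$$\mathbf EF_n\le2M\,\mathbf EW_{n,1}(X_1)+\mathbf E\int|\tilde m_n-m|\,d\mu.$$
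The last term tends to zero by (10) and boundedness. The weight $W_{n,1}(X_1)$ equals $1/k_n$ or is at most $(1+\sum_{l\ge2}K_n(X_1,X_l))^{-1}$. It tends to zero in probability by (11) and Lemma 2.2. Hence $\mathbf EF_n\to0$.

In general write $Y=Y'+Y''$ with $Y'=Y1_{\{|Y|\le M\}}$, and decompose $m_n$ and $m$ accordingly. Jensen's inequality, (14) and the strong law of large numbers give
$$\limsup_n\frac1n\sum_{i=1}^n|m_n''(X_i)-m''(X_i)|^2\le2(c+1)\mathbf E\{(Y'')^2\}\quad a.s.$$
Letting $M\to\infty$ proves the first assertion. The second follows by the Cauchy–Schwarz inequality. ■

Put $Z:=Y^2-m^2(X)$ and $Z_i:=Y_i^2-m^2(X_i)$. Then $\mathbf E|Z|<\infty$ and $\mathbf E\{Z|X=x\}=\sigma^2(x)$.

**Lemma 2.5** *Let the outer weights be admissible, and let $\ell$ satisfy (8) or be identically $\infty$. Let $\overline Z_{n,i}$ be random variables with $\frac1n\sum_i|\overline Z_{n,i}-Z_i|\to0$ a.s. Then, with probability one,*
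$$f_n(x):=\sum_{i=1}^nW^{(1)}_{n,i}(x)\min\{\overline Z_{n,i},\ell(N_n(x))\}$$
*converges to $\sigma^2$ in $\mu$-measure.*

**Proof** Fix $M\in\mathbb N$ and put $Z^M:=Z1_{\{|Z|\le M\}}$. Choose $t$ such that $\ell\ge M$ on $[t,\infty)$, and let $H_n:=G_n\cap\{\nu_n\ge2t\}$. By Lemmas 2.2 and 2.3, $\mu(H_n)\to1$ a.s. On $H_n$ we have $\ell(N_n)\ge M\ge Z_i^M$, so
$$|\min\{\overline Z_{n,i},\ell(N_n)\}-Z_i^M|\le|\overline Z_{n,i}-Z_i^M|.$$
By (15),
$$\int_{H_n}|f_n-\sigma^2|\,d\mu\le\frac{2c}n\sum_{i=1}^n|\overline Z_{n,i}-Z_i^M|+\int\Big|\sum_{i=1}^nW^{(1)}_{n,i}(x)Z_i^M-\mathbf E\{Z^M|X=x\}\Big|\mu(dx)+\mathbf E|Z-Z^M|.$$
Now (10), the strong law and Markov's inequality show that a.s., for every $\epsilon>0$,
$$\limsup_n\mu\{|f_n-\sigma^2|>\epsilon\}\le\frac{2c+1}{\epsilon}\,\mathbf E|Z-Z^M|.$$
Let $M\to\infty$. ■

We say that random functions $f_n$ have *property (U) a.s.* if
$$\lim_{M\to\infty}\limsup_n\int\big((|f_n|-M)^+\big)^pd\mu=0\quad a.s.$$
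They have *property (U) in the mean* if the same limit holds with $\mathbf E\int$ in place of $\int$.

The property is preserved under sums, constant multiples and domination. It holds if $\int|f_n|^pd\mu\to0$, or if $\limsup_n\int|f_n|^{2p}d\mu<\infty$, with expectations for the mean version. If $f_n\to\sigma^2\in L_p(\mu)$ in measure, then (U) implies convergence in $L_p$: truncate both functions at $\pm M$, use bounded convergence, and let $M\to\infty$. The same argument applies to the measure $\mathbf P\otimes\mu$. Note that a.s. convergence in $\mu$-measure implies convergence in $\mathbf P\otimes\mu$-measure.

The following lemma is the step that removes the higher moments of $Y$.

**Lemma 2.6** *Under (3) and (8), for admissible outer weights,*
$$Q_n(x):=\sum_{i=1}^nW^{(1)}_{n,i}(x)\min\{Y_i^2,\ell(N_n(x))\}$$
*has property (U) a.s. and in the mean.*

**Proof** On $B_n$ we have $Q_n\le\ell(N_n)\le L\nu_n$. Thus $\int_{B_n}Q_n^pd\mu\to0$ a.s. and in the mean, by Lemma 2.3(b).

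On $G_n$, Lemma 2.2 and (8) give
$$Q_n(x)\le T_n(x):=\sum_{i=1}^nK_n(x,X_i)\min\Big\{\frac{2Y_i^2}{\nu_n(x)},\delta_n(x)\Big\},\qquad\delta_n(x):=\frac L{\log(e+\nu_n(x)/2)}\le L.$$
The summands of $T_n(x)$ are independent and lie in $[0,\delta_n(x)]$. Further, $\mathbf ET_n(x)\le2s_n(x)$, where
$$s_n(x):=\frac n{\nu_n(x)}\int K_n(x,z)s(z)\mu(dz).$$
Jensen's inequality and (13) yield
$$\int\big((s_n-M)^+\big)^pd\mu\le c\int\big((s-M)^+\big)^pd\mu.\tag{16}$$
By (3), the deterministic sequence $s_n$ has property (U).

It remains to treat $\Delta_n:=(T_n-4s_n)^+$. By (11),
$$\mathbf P\{\Delta_n(x)>t\}\le e^{-t/\delta_n(x)}\qquad(t\ge0).\tag{17}$$
Hence $\mathbf E\{\Delta_n(x)^{2p}\}\le L^{2p}\Gamma(2p+1)$, and $\Delta_n$ has property (U) in the mean.

For the almost sure assertion put
$$t_n(x):=\begin{cases}8L,&\nu_n(x)>n^{1/4},\\ 2L\log n,&\nu_n(x)\le n^{1/4}.\end{cases}$$
In both cases (17) gives $\mathbf P\{\Delta_n(x)>t_n(x)+t\}\le2^8n^{-2}e^{-t/L}$. So the integrals $\int((\Delta_n-t_n)^+)^{2p}d\mu$ have summable expectations and tend to zero a.s. Moreover,
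$$\int\min\{\Delta_n,t_n\}^{2p}d\mu\le(8L)^{2p}+\int_{\{\nu_n\le n^{1/4}\}}\min\{\Delta_n,2L\log n\}^{2p}d\mu.$$
By Lemma 2.3(a), the last integral differs a.s. by $o(1)$ from its expectation, which is at most $L^{2p}\Gamma(2p+1)$. Therefore $\limsup_n\int\Delta_n^{2p}d\mu<\infty$ a.s. ■

For the unclipped estimate we need a two-stage version of the inequality of Stone [18].

**Lemma 2.7** *For admissible inner and outer weights there is a constant $C$ such that every nonnegative measurable function $V$ of $(X,Y)$ satisfies*
$$\mathbf E\int\sum_iW^{(1)}_{n,i}(x)V_i\,\mu(dx)\le C\,\mathbf EV,\qquad \mathbf E\int\sum_{i,j}W^{(1)}_{n,i}(x)W^{(2)}_{n,j}(X_i)V_j\,\mu(dx)\le C\,\mathbf EV.$$

**Proof** For each of the two weight sequences we construct a function $\widetilde W_n(x,z)$, depending on the sample only through $X_3,\dots,X_n$, such that $W_{n,i}(x)\le\widetilde W_n(x,X_i)$ for $i=1,2$ and
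$$\int w_n(x,z)\mu(dx)\le\frac{C'}n\quad\text{for all }z,\qquad w_n(x,z):=\big(\mathbf E\{\widetilde W_n(x,z)^2\}\big)^{1/2}.\tag{18}$$

For weights (4) take
$$\widetilde W_n(x,z):=\frac{1_{\{K_n(x,z)>0\}}}{1+\sum_{l\ge3}K_n(x,X_l)}.$$
This is a majorant because $K_n\le1$. The sum in the denominator has mean at least $\nu_n(x)/2$. By (11),
$$w_n(x,z)^2\le1_{\{K_n(x,z)>0\}}\big(16\,\nu_n(x)^{-2}+e^{-\nu_n(x)/16}\big).$$
Since $t^2e^{-t/16}$ is bounded on $[0,\infty)$, (18) follows from (13).

For nearest neighbors let $\widetilde W_n(x,z):=1/k_n$ if fewer than $k_n$ of $X_3,\dots,X_n$ are closer to $x$ than $z$ is, and $\widetilde W_n(x,z):=0$ otherwise. Put $u:=\mu(S_{x,\|x-z\|})$. The number of closer points is binomial with mean at least $nu/2$, so (11) gives
$$w_n(x,z)\le\frac1{k_n}\big(1_{\{u\le4k_n/n\}}+e^{-nu/32}\big).$$
By (12), the integral over $x$ is at most $4\gamma_d/n+32\gamma_d/(k_nn)$. This proves (18).

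The first assertion follows from symmetry and (18). It also bounds the terms with $i=j$ in the second. For the terms with $i\ne j$ use symmetry, condition on the first two observations, and apply the Cauchy–Schwarz inequality with respect to $X_3,\dots,X_n$. Their total contribution is at most
$$n^2\,\mathbf E\Big\{V_2\int\!\!\int w_n^{(1)}(x,z)\,w_n^{(2)}(z,X_2)\,\mu(dx)\mu(dz)\Big\}\le(C')^2\,\mathbf EV.\qquad■$$

**Proof of Theorem 2.1** By Lemma 2.4, Lemma 2.5 applies with $\overline Z_{n,i}=Z_{n,i}$. Since $\sigma^2\ge0$, both $\hat\sigma_n^2$ and $\sigma_n^2$ converge a.s. to $\sigma^2$ in $\mu$-measure. In both parts of the theorem $\sigma^2\in L_p(\mu)$, so only property (U) has to be checked.

(a) We have $0\le\hat\sigma_n^2\le Q_n$, and Lemma 2.6 applies.

(b) By Jensen's inequality,
$$|\sigma_n^2(x)|\le\sum_iW^{(1)}_{n,i}(x)Y_i^2+\sum_{i,j}W^{(1)}_{n,i}(x)W^{(2)}_{n,j}(X_i)Y_j^2.\tag{19}$$
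In each sum the total weight is at most one. Another application of Jensen's inequality, followed by Lemma 2.7 with $V=((Y^2-M)^+)^p$, shows that both sums have property (U) in the mean. ■

**Remark 2.1** For $p=2$ and partitioning or kernel outer weights, part (b) is Theorem 2.1 of [7]. The argument in [7] uses Lemma 2.2 of that paper, according to which response errors with vanishing average second moment do not affect consistency. That lemma can fail when the errors depend on the whole design, as $m_n^2(X_i)-m^2(X_i)$ do.

For an example, let $X$ be uniform on $[0,1]$ and $Y=0$. Use $J_n\ge2$ equal cells, with $J_n\to\infty$ and $J_n/n\to0$, and let $\pi_n$ be the probability that $X_1$ is alone in its cell. Put $\overline Y_i:=(J_n/(n\pi_n))^{1/2}$ if $X_i$ is alone in its cell, and $\overline Y_i:=0$ otherwise. Then
$$\mathbf E\Big\{\frac1n\sum_i\overline Y_i^2\Big\}=\frac{J_n}n\to0,\qquad\text{but}\qquad\mathbf E\int\Big(\sum_iW_{n,i}\overline Y_i\Big)^2d\mu=1.$$
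The proof above does not use that lemma.

## 3 Necessity of the Moment Condition

In this section we assume only $s<\infty$ almost everywhere, which suffices to define $m$ and $\sigma^2$. An estimate $\tau_n$ is any measurable function of $x$ and the sample. Among the two requirements in (3), $\sigma^2\in L_p(\mu)$ belongs to the formulation of the problem. We show that the other one, $m\in L_{2p}(\mu)$, cannot be relaxed, even if $\mu$ is known and $\sigma^2$ is bounded. Such a statement necessarily concerns classes of distributions.

The proof imitates noise by a rapidly oscillating function. This device is familiar from lower bounds for Bayes error estimation (Antos et al. [1]) and for variance estimation ([17], [19]).

**Theorem 3.1** *Let $p\ge1$, let $\mu$ be atomless, and let $g:\mathbb R^d\to[0,\infty)$ be measurable with $\int g^{2p}d\mu=\infty$. Suppose that $\|\tau_n-\sigma^2\|_p\to0$ in probability whenever $X$ has distribution $\mu$, $Y$ is bounded, and $|Y|\le g(X)$. Then there are a measurable $m$ with $|m|\le g$ and indices $n_1<n_2<\dots$ such that for $Y=m(X)$, where $\sigma^2=0$,*
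$$\|\tau_{n_j}-\sigma^2\|_p\to\infty\quad a.s.$$

Together with Theorem 2.1 this shows, for atomless $\mu$ and any envelope $g$, that the class of distributions with design $\mu$, $s\le g^2$ and $\sigma^2\in L_p(\mu)$ admits an $L_p$-consistent estimate if and only if $\int g^{2p}d\mu<\infty$.

**Proof** Start with $f_0:=0$, $\alpha_1:=0$, $n_0:=0$. Suppose that $\alpha_j$, $n_{j-1}$ and a bounded function $f_{j-1}$ have been chosen, where $|f_{j-1}|\le g$ and $f_{j-1}=0$ on $\{g>\alpha_j\}$. Choose $\beta_j>\alpha_j$ such that $A_j:=\{\alpha_j<g\le\beta_j\}$ satisfies $\|g^21_{A_j}\|_p\ge j+1$.

With a symmetric random sign $\varepsilon$ independent of $X$, consider
$$Y=f_{j-1}(X)+\varepsilon\,g(X)1_{A_j}(X).$$
This response is bounded, satisfies $|Y|\le g(X)$, and has local variance $g^21_{A_j}$. Hence, for some $n_j>n_{j-1}$, the set of samples
$$E_j:=\{\|\tau_{n_j}\|_p\ge j\}$$
has probability at least $1-2^{-j}$.

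Since $\mu$ is atomless, $\mathbb R^d$ can be divided into finitely many sets of measure at most $2^{-j}n_j^{-2}$. Give these sets independent symmetric signs, and let $e(x)$ be the sign of the set containing $x$. With probability at least $1-2^{-j}$, the points $X_1,\dots,X_{n_j}$ lie in different sets. Given such points, $e(X_1),\dots,e(X_{n_j})$ are independent symmetric signs. Thus replacing $\varepsilon$ by $e(X)$ lowers the probability of $E_j$, averaged over $e$, by at most $2^{-j}$. Consequently there is a fixed sign function $e_j$ such that, with
$$f_j:=f_{j-1}+e_j\,g1_{A_j},$$
the set $E_j$ has probability at least $1-2\cdot2^{-j}$ under $Y=f_j(X)$. To complete the step, choose $\alpha_{j+1}\ge\beta_j$ with $n_j\,\mu\{g>\alpha_{j+1}\}\le2^{-j}$.

The sets $A_j$ are disjoint. Put $m:=\sum_je_j\,g1_{A_j}$. Then $|m|\le g$, and $m=f_j$ outside $\{g>\alpha_{j+1}\}$. Under $Y=m(X)$ the set $E_j$ therefore has probability at least $1-3\cdot2^{-j}$. The Borel–Cantelli lemma gives the assertion. ■

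Now let $\Phi:[0,\infty)^4\to[0,\infty)$ be measurable and nondecreasing in each argument. Let $\mathcal P_\Phi$ be the class of all distributions with $\sigma^2\in L_p(\mu)$ and
$$\mathbf E\,\Phi\big(|Y|,\,|m(X)|,\,|Y-m(X)|,\,\sigma(X)\big)<\infty.$$
This covers moment conditions on the response, the regression function, the noise and the local variance, and their combinations. Whenever any estimate succeeds on such a class, so does (9).

**Corollary 3.2** *For $p\ge1$ the following statements are equivalent.*

*(i) Some estimate satisfies $\|\tau_n-\sigma^2\|_p\to0$ in probability for every distribution in $\mathcal P_\Phi$.*

*(ii) $\liminf_{t\to\infty}\Phi(t,t,0,0)/t^{2p}>0$.*

*(iii) Every distribution in $\mathcal P_\Phi$ satisfies (3).*

*(iv) The estimate (9), with (8) and admissible partitioning or kernel weights, is weakly and strongly consistent in $L_p$ for every distribution in $\mathcal P_\Phi$.*

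**Proof** Put $\varphi(t):=\Phi(t,t,0,0)$.

(i)⇒(ii). If (ii) fails, choose $t_j\ge2^j$ with $\varphi(t_j)\le2^{-j}t_j^{2p}$, $j\ge1$. Let $\mu$ be uniform on $[0,1]^d$. Let $g=t_j$ on disjoint sets of measure $t_j^{-2p}$, and $g=0$ elsewhere. Then $\int g^{2p}d\mu=\infty$ and $\int\varphi(g)\,d\mu<\infty$. So $\mathcal P_\Phi$ contains all the bounded and all the noiseless distributions occurring in Theorem 3.1, and (i) fails.

(ii)⇒(iii). Where $|m(x)|>4\sigma(x)$, Chebyshev's inequality gives $\mathbf P\{|Y|\ge|m(x)|/2\mid X=x\}\ge3/4$. By monotonicity of $\Phi$,
$$\int_{\{|m|>4\sigma\}}\varphi(|m|/2)\,d\mu<\infty.$$
By (ii), $|m|^{2p}$ is integrable over $\{|m|>4\sigma\}$. It is integrable over the complement because $\sigma^2\in L_p(\mu)$.

The implication (iii)⇒(iv) is Theorem 2.1(a), and (iv)⇒(i) is immediate. ■

## 4 Strong Consistency without Clipping

Admissible weights are said to be *of order $n^a$*, $0<a<1$, if they are kernel weights with $nh_n^d\asymp n^a$ or nearest neighbor weights with $k_n\asymp n^a$. Here $\asymp$ means that the ratio stays between two positive constants. The design is *regular* if $\mu$ is concentrated on $[0,1]^d$ and has there a density bounded away from zero and infinity. For $p>1$ put
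$$q:=\frac p{1+a(p-1)}\in(1,p).$$

**Theorem 4.1** *Let $p>1$ and $0<a<1$, and assume (3).*

*(a) Let the design be regular, and let the inner and outer weights be of order $n^a$. Then*
$$\int|\sigma_n^2-\sigma^2|^pd\mu\to0\quad a.s.\qquad\text{if and only if}\qquad\mathbf E|Y|^{2q}<\infty.$$
*If this moment is infinite, the upper limit of the error is a.s. infinite.*

*(b) Let $\mu$ be any design without ties. Let the outer weights be nearest neighbor weights of order $n^a$, and let the inner weights be admissible. If $\mathbf E|Y|^{2q}<\infty$, then $\int|(\sigma_n^2)^+-\sigma^2|^pd\mu\to0$ a.s.*

For $p=2$ the critical order is $2q=4/(1+a)<4$. For the bandwidths $h_n\asymp n^{-1/(d+2)}$ of [7], Theorem 3.1, it equals $4(d+2)/(d+4)$, which is $12/5$ for $d=1$. Since $q>1$, the theorem also shows that the clipping in Theorem 2.1(a) cannot be omitted.

**Lemma 4.2** *Assume (3), $\mathbf E|Y|^{2q}<\infty$ and absence of ties. For every $C_0>0$,*
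$$D_n(x):=n^{-a}\sum_{i=1}^nY_i^2\,1_{\{\mu(S_{x,\|x-X_i\|})\le C_0n^{a-1}\}}$$
*has property (U) a.s.*

**Proof** We use a one-sided inequality of Rosenthal type (compare [16]). If $T$ is a sum of independent, bounded, nonnegative variables $\eta_i$, then
$$\mathbf E\big((T-2^{p-1}\mathbf ET)^+\big)^p\le2^{p-1}\sum_i\mathbf E\{\eta_i^p\}.\tag{20}$$
To see this, put $\lambda:=2^{p-1}\mathbf ET$ and $f(y):=((y-\lambda)^+)^{p-1}$. Then
$$f(T)\le2^{p-1}\big(f(T-\eta_i)+\eta_i^{p-1}\big).$$
Multiply by $\eta_i$, take expectations, and use independence and $f(T-\eta_i)\le f(T)$. Summation over $i$ gives
$$\mathbf E\{Tf(T)\}\le\lambda\,\mathbf Ef(T)+2^{p-1}\sum_i\mathbf E\{\eta_i^p\},$$
which is (20).

For $n/2<n'\le n$, the function $D_{n'}$ is at most twice the function $D_n$ formed with $2C_0$ in place of $C_0$. Hence it suffices to let $n$ run through the powers of two.

By the Borel–Cantelli lemma, a.s. $\max_{i\le n}|Y_i|^{2q}\le n$ for all large $n$. We may therefore replace $Y_i^2$ in $D_n$ by $Y_i^21_{\{|Y_i|^{2q}\le n\}}$. Call the resulting summands $\eta_{n,i}(x)$ and their sum $T_n(x)$. Then $\mathbf ET_n(x)\le C_0s_n(x)$, where $s_n(x)$ is now the $\mu$-average of $s$ over the ball around $x$ of measure $C_0n^{a-1}$. By (12), inequality (16) holds with $c=\gamma_d$. So $s_n$ has property (U).

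Again by (12), and since $a(1-p)=1-p/q$,
$$\sum_{i=1}^n\mathbf E\int\eta_{n,i}^p\,d\mu\le\gamma_dC_0\,n^{1-p/q}\,\mathbf E\big\{|Y|^{2p}1_{\{|Y|^{2q}\le n\}}\big\}.$$
Because $p>q$, summing a geometric series shows that the sum of the right-hand side over the powers of two is at most a constant multiple of $\mathbf E|Y|^{2q}$. By (20),
$$\int\big((T_n-2^{p-1}C_0s_n)^+\big)^pd\mu\to0\quad a.s.$$
along the powers of two. This proves the lemma. ■

**Proof of Theorem 4.1** As in the proof of Theorem 2.1, $\sigma_n^2$ and $(\sigma_n^2)^+$ converge a.s. to $\sigma^2$ in measure. For the convergence statements it is thus enough to verify (U).

(b) By Lemma 2.2, on $G_n$ the function $(\sigma_n^2)^+$ is at most a constant multiple of $D_n$, for a suitable $C_0$. On $B_n$ it is at most $\max_{i\le n}Y_i^2$, which a.s. does not exceed $n$ for large $n$. Since $\mathbf E\mu(B_n)\le e^{-k_n/4}$, we have $n^p\mu(B_n)\to0$ a.s. Lemma 4.2 gives (U).

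(a) Put $r_n:=n^{(a-1)/d}$. By regularity, $\mu(S_{x,r})\asymp r^d$ uniformly in $x\in[0,1]^d$ and $0<r\le1$. For fixed $\theta>0$, choose $O(n)$ points $y$ in the cube such that every $x$ in the cube is within $\theta r_n/2$ of one of them. Then
$$S_{y,\theta r_n/2}\subset S_{x,\theta r_n}\subset S_{y,2\theta r_n}.$$
Apply (11) and the Borel–Cantelli lemma to the balls centered at these points $y$. It follows that a.s., for all large $n$, every ball $S_{x,\theta r_n}$ with $x\in[0,1]^d$ contains between $c_1\theta^dn^a$ and $c_2\theta^dn^a$ sample points. The positive constants $c_1,c_2$ do not depend on $\theta$.

Use this for one small and one large value of $\theta$. We obtain a constant $C\ge1$ such that a.s., for all large $n$, all $x\in[0,1]^d$, $i\le n$ and $l=1,2$,
$$C^{-1}n^{-a}1_{\{\|x-X_i\|\le r_n/C\}}\le W^{(l)}_{n,i}(x)\le Cn^{-a}1_{\{\|x-X_i\|\le Cr_n\}}.\tag{21}$$

*Sufficiency.* By (19) and (21),
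$$|\sigma_n^2(x)|\le2Cn^{-a}\sum_{j=1}^nY_j^21_{\{\|x-X_j\|\le2Cr_n\}}\le2CD_n(x)$$
for a suitable $C_0$. Lemma 4.2 gives (U).

*Necessity.* Assume $\mathbf E|Y|^{2q}=\infty$. Put $\rho_n:=n^{(1-a)/(2p)}$ and $Y_n^*:=\max_{j\le n}|Y_j|$. We first show that the inner estimate cannot cancel the largest response.

Let $\Omega_n$ be the event that the above counts are in the range which implies (21), and that
$$\sum_{j=1}^ns(X_j)^p\le n\Big(1+\int s^pd\mu\Big).$$
This event depends only on $X_1,\dots,X_n$, and a.s. it occurs for all large $n$. Put $\eta_{ij}:=W^{(2)}_{n,j}(X_i)|Y_j|$. On $\Omega_n$, Jensen's inequality and (21) give, with a constant $C_1$,
$$\sum_j\mathbf E\{\eta_{ij}|X_1,\dots,X_n\}\le\Big(\sum_jW^{(2)}_{n,j}(X_i)s(X_j)^p\Big)^{1/(2p)}\le C_1\rho_n.$$
Apply (11), conditionally on the design, with $\delta:=\rho_n/\log n$ and $t:=3\rho_n$. For each $i$ the exceptional probability is at most $n^{-3}$. Hence a.s., for all large $n$ and all $i\le n$,
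$$\sum_j\min\{\eta_{ij},\delta\}\le C_2\rho_n,\qquad C_2:=2C_1+3.$$
In particular, for each $i$ at most $C_2\log n$ of the $\eta_{ij}$ exceed $\delta$. Each of these is at most $Cn^{-a}Y_n^*$. Therefore
$$\max_{i\le n}|m_n(X_i)|\le C_2\rho_n+CC_2\,n^{-a}Y_n^*\log n.\tag{22}$$

Let $j\le n$ satisfy $|Y_j|=Y_n^*$. By (21) and (22), for large $n$ and all $x\in[0,1]^d\cap S_{X_j,r_n/C}$,
$$\sigma_n^2(x)\ge\frac{(Y_n^*)^2}{Cn^a}-\max_{i\le n}m_n^2(X_i)\ge\frac{(Y_n^*)^2}{2Cn^a}-2C_2^2\rho_n^2.$$
This set has measure at least $c_3n^{a-1}=c_3\rho_n^{-2p}$ for some $c_3>0$. Since $n^a\rho_n^2=n^{1/q}$,
$$\|\sigma_n^2\|_p\ge c_3^{1/p}\Big(\frac{(Y_n^*)^2}{2Cn^{1/q}}-2C_2^2\Big).$$
By the second Borel–Cantelli lemma, $\mathbf E|Y|^{2q}=\infty$ implies $\limsup_nY_n^2/n^{1/q}=\infty$ a.s. As $\|\sigma^2\|_p<\infty$, the assertion follows. ■

## 5 Local Variance Estimation from Noisy Responses

As in [13] and [7], Section 4, suppose that random variables $\overline Y_{n,i}$ are observed in place of $Y_i$. The errors may depend on the whole sample in any way. Let $\overline m_n$ be an estimate of $m$, and let $\overline\sigma_n^2$ be the estimate (9) with $Z_{n,i}$ replaced by
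$$\overline Z_{n,i}:=\overline Y_{n,i}^2-\overline m_n^2(X_i).$$
Theorem 4.1 of [7] treats the unclipped estimate for uniformly bounded responses, with nested partitions if the inner weights are of partitioning type. For $\overline\sigma_n^2$ neither restriction is needed.

**Theorem 5.1** *Let $p\ge1$, assume (3) and (8), and let the outer weights be admissible. Suppose that a.s.*
$$\frac1n\sum_{i=1}^n|\overline Y_{n,i}-Y_i|^{2p}\to0,\tag{23}$$
$$\frac1n\sum_{i=1}^n|\overline m_n(X_i)-m(X_i)|^2\to0.\tag{24}$$
*Then $\int|\overline\sigma_n^2-\sigma^2|^pd\mu\to0$ a.s. Condition (24) follows from (23) if $\overline m_n=\sum_jW^{(2)}_{n,j}\overline Y_{n,j}$ with admissible weights. These statements remain true if a.s. convergence is replaced throughout by convergence in probability.*

**Proof** Put $e_{n,i}:=\overline Y_{n,i}-Y_i$. By (23), $\frac1n\sum_ie_{n,i}^2\to0$. For the local averaging estimate $\overline m_n$, Jensen's inequality and (14) give
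$$\frac1n\sum_i|\overline m_n(X_i)-m_n(X_i)|^2\le\frac cn\sum_ie_{n,i}^2.$$
So (24) follows from Lemma 2.4.

In general, (23), (24) and the Cauchy–Schwarz inequality imply $\frac1n\sum_i|\overline Z_{n,i}-Z_i|\to0$ a.s. By Lemma 2.5, $\overline\sigma_n^2\to\sigma^2$ in measure a.s. Since $\overline Y_{n,i}^2\le2Y_i^2+2e_{n,i}^2$,
$$0\le\overline\sigma_n^2\le L\nu_n1_{B_n}+2Q_n+2\cdot1_{G_n}\sum_iW^{(1)}_{n,i}e_{n,i}^2.$$
The three terms have property (U) a.s., by Lemma 2.3(b), by Lemma 2.6, and by (15) with (23), respectively. This proves a.s. convergence.

If the hypotheses hold in probability, every subsequence has a further subsequence along which they hold a.s. The argument above applies along that subsequence, which gives convergence in probability. ■

**Remark 5.1** With $\overline Y_{n,i}=Y_i$, Theorem 5.1 shows that the almost sure part of Theorem 2.1(a) holds for every first stage estimate satisfying (24), computed from the same sample. Only its empirical $L_2$-error matters, whatever the value of $p$.

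## References

[1] A. Antos, L. Devroye, and L. Györfi. Lower bounds for Bayes error estimation. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 21:643–645, 1999.

[2] P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.

[3] L. Devroye, L. Györfi, G. Lugosi, and H. Walk. A nearest neighbor estimate of the residual variance. *Electronic Journal of Statistics*, 12:1752–1778, 2018.

[4] L. Devroye, L. Györfi, A. Krzyżak, and G. Lugosi. On the strong universal consistency of nearest neighbor regression function estimates. *The Annals of Statistics*, 22:1371–1385, 1994.

[5] L. Devroye and A. Krzyżak. An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *Journal of Statistical Planning and Inference*, 23:71–82, 1989.

[6] C. Dombry, T. Modeste, and R. Pic. Stone's theorem for distributional regression in Wasserstein distance. arXiv:2302.00975, 2023.

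[7] P. G. Ferrario. *Nonparametric Local Averaging Estimation of the Local Variance Function.* Preprint 2011/015, Fachbereich Mathematik, Universität Stuttgart, 2011.

[8] P. G. Ferrario and H. Walk. Nonparametric partitioning estimation of residual and local variance based on first and second nearest neighbours. *Journal of Nonparametric Statistics*, 24:1019–1039, 2012. (For the residual variance see also [3].)

[9] L. Györfi. Universal consistencies of a regression estimate for unbounded regression functions. In G. Roussas, ed., *Nonparametric Functional Estimation and Related Topics*, pages 329–338. Kluwer, Dordrecht, 1991.

[10] L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression.* Springer, New York, 2002.

[11] L. Györfi, V. G. Pestov, H. Walk, and R. Weiss. On $k$-nearest-neighbor regression in metric spaces. arXiv:2610.41896, 2026.

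[12] M. Hansmann, M. Kohler, and H. Walk. On the strong universal consistency of local averaging regression estimates. *Annals of the Institute of Statistical Mathematics*, 71:1233–1263, 2019.

[13] M. Kohler. Nonparametric regression with additional measurement errors in the dependent variable. *Journal of Statistical Planning and Inference*, 136:3339–3361, 2006.

[14] M. Matabuena, J. C. Vidal, O. H. Madrid Padilla, and J.-P. Onnela. Conditional mean and variance estimation via $k$-NN algorithm with automated variance selection. arXiv:2402.01635, 2024.

[15] C. McDiarmid. On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press, 1989.

[16] H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel Journal of Mathematics*, 8:273–303, 1970.

[17] Y. Shen, C. Gao, D. Witten, and F. Han. Optimal estimation of variance in nonparametric regression with random design. *The Annals of Statistics*, 48:3589–3618, 2020.

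[18] C. J. Stone. Consistent nonparametric regression. *The Annals of Statistics*, 5:595–645, 1977.

[19] L. Wang, L. D. Brown, T. T. Cai, and M. Levine. Effect of mean on variance function estimation in nonparametric regression. *The Annals of Statistics*, 36:646–664, 2008.
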